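# Rényi Divergence as the Inconsistency of a Finite Probabilistic Dependency Graph: Above Order One, the Order Must Be Rational

Claude

*Autonomous unpublished manuscript*

## Abstract

The inconsistency of believing two distributions at once is a scaled Rényi divergence of order at most one. We ask whether larger probabilistic dependency graphs (PDGs) can reach the orders above one, and find that the answer is arithmetic. If $\alpha>1$ is rational, then for every $\delta>0$ some finite PDG has inconsistency exactly $D_\alpha(p\|q)$ whenever all entries of $p$ and $q$ are at least $\delta$. If $\alpha>1$ is irrational, then no finite PDG agrees with $D_\alpha$ on any open set, even if it has infinite confidences and tables that are arbitrary semialgebraic functions of $p$ and $q$. The obstruction is a general test that every finite PDG must pass, and it also rules out the squared Hellinger distance. Finally, we show that the floor $\delta$ cannot be removed: the confidence required is $\delta^{-\Theta(1)}$, and no single finite PDG built from $p$ and $q$ comes within a constant factor of $D_\alpha$ everywhere.

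## 1 INTRODUCTION

Richardson (2022) proposes to obtain loss functions by writing down one's beliefs as a PDG (Richardson and Halpern 2021) and measuring how inconsistent they are. Statistical divergences are among the main successes of this proposal. Believing $p$ with confidence $r$ and $q$ with confidence $s$ produces the inconsistency $s\,D_{r/(r+s)}(p\|q)$, and that paper concludes that the Rényi family is captured in full.

For an order $\alpha>1$, however, $r$ and $s$ must have opposite signs. The choice $(r,s)=(\alpha,1-\alpha)$ produces $(1-\alpha)D_\alpha$, which rewards disagreement. The orders above one are thus left unexplained, although they are the ones used in differential privacy (Mironov 2017) and importance weighting (Cortes, Mansour, and Mohri 2010). The same paper asks what more elaborate graphs can express. Later work casts inconsistency as exponential conic programming (Richardson, Halpern, and De Sa 2023) and recovers further objectives, some with negative weights (Richardson et al. 2026). We know of no earlier construction or impossibility result for orders above one with nonnegative confidences.

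We settle the question for finite PDGs. Below order one, every real order is available, because the order is just a ratio of confidences. Above order one, exactly the rational orders are available. So $D_{3/2}$ is an inconsistency, and so is $D_{1/\sqrt2}$, but $D_{\sqrt2}$ is not.

The construction writes $e^{-(\alpha-1)D_\alpha}$ as the total weight of a branching process. It borrows from Mossel and Peres (2005), who use Pólya's theorem and quadratic fixed-point equations to simulate new coins from old ones, and from the reduction of rational powers to square roots in conic programming (Ben-Tal and Nemirovski 2001). The impossibility proof rests on the central lemma of Ax's (1971) work on Schanuel's conjecture. Its treatment of entropy as a formal sum of logarithms is in the spirit of Cathelineau (1988).

## 2 PRELIMINARIES

A PDG consists of variables and edges. Each edge $e$ has a set $S_e$ of source variables, a set $T_e$ of target variables, a conditional probability table $P_e(T_e|S_e)$, and a confidence $\beta_e\in[0,\infty]$. A *row* of the table is the distribution it assigns to one value of $S_e$. The *inconsistency* of the PDG is

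$$\langle\!\langle\mathcal M\rangle\!\rangle=\inf_\mu \mathit{Inc}(\mu),\qquad \mathit{Inc}(\mu)=\sum_e\beta_e\,\mathbb E_{s\sim\mu(S_e)}\,D\big(\mu(T_e|s)\,\big\|\,P_e(T_e|s)\big),$$

where $\mu$ ranges over joint distributions, $D$ is relative entropy, and $\infty\cdot0=0$. Structural weights play no role in this quantity, so the letter $\alpha$ always denotes an order.

Fix a variable $X$ with values $1,\dots,N$, where $N\ge2$. Let $\Delta_+$ be the set of pairs $(p,q)$ of strictly positive distributions on $X$, and let $\Delta_\delta$ consist of the pairs whose entries are all at least $\delta$. We use $\theta=(p_1,\dots,p_{N-1},q_1,\dots,q_{N-1})$ as coordinates, and write

$$F_\alpha=\sum_x p_x^{\alpha}q_x^{1-\alpha},\qquad D_\alpha(p\|q)=\frac{\log F_\alpha}{\alpha-1}.$$

**Definition 1.** A *template* is a PDG with finitely many edges and finitely many finite-valued variables, in which each row of each table is $p$, or $q$, or a fixed distribution. In a *semialgebraic template*, the table entries may instead be any semialgebraic functions of $(p,q)$. In both cases the inconsistency is a function of $(p,q)$. □

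An edge whose rows all equal $p$ asserts that its target is a fresh sample from $p$. A template may therefore draw many samples, compare them, switch between them, and process them at random. Its fixed probabilities and confidences may be arbitrary real numbers, including $\alpha$ itself. A semialgebraic template may also divide, extract roots, and take maxima.

Finiteness is what gives the question content. A variable ranging over all of $\Delta_+$ could be pinned to the true pair $(p,q)$ with infinite confidence, and then charged any cost we like.

## 3 RÉNYI DIVERGENCES ABOVE ORDER ONE

**Theorem 1.** *Let $\alpha>1$.*

*(a) If $\alpha$ is rational, then for every $\delta>0$ there is a template with finite confidences whose inconsistency equals $D_\alpha(p\|q)$ throughout $\Delta_\delta$. The sum of its confidences is $O(\delta^{-C})$, where $C$ depends only on $\alpha$ and $N$.*

*(b) If $\alpha$ is irrational, then no semialgebraic template has inconsistency $cD_\alpha+c'$, with constants $c>0$ and $c'$, on any nonempty open subset of $\Delta_+$.*

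Proofs are collected in Appendix A. Here we set out the ingredients.

### 3.1 Rational Orders

An *experiment* draws a fixed number of independent samples from $p$ and $q$, and passes them through a fixed channel to a finite set of outcomes. We identify it with its outcome distribution.

A *branching system* has a finite set $J$ of types. Each type $j$ has two experiments $P_j,P'_j$ with the same outcomes, and each outcome $y$ has an offspring vector $k_{jy}\in\mathbb N^J$. The system defines the equations

$$g_j=\Phi_j(g):=\sum_y\sqrt{P_j(y)P'_j(y)}\;\prod_i g_i^{\,k_{jy}(i)}. \tag{1}$$

A *subcritical solution* is a continuous semialgebraic map $g:\Delta_+\to(0,\infty)^J$ that satisfies (1), and at which the Jacobian of $\Phi$ has spectral radius less than one everywhere. Let $\mathcal G$ be the set of functions that occur as a coordinate of a subcritical solution of some system.

Intuitively, $g_j$ is the weight of all finite family trees descended from type $j$. Weight is lost only where two experiments disagree, and a PDG can measure that loss.

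**Lemma 2** (Branching as Inconsistency)**.** *If $g\in\mathcal G$, then for every $\delta>0$ some template has inconsistency $-\log g$ throughout $\Delta_\delta$. Its confidences sum to $O(\delta^{-C})$, where $C$ depends only on $g$.*

So we want to show that $1/F_\alpha\in\mathcal G$. This takes some care, because $1/F_\alpha$ equals $1$ on the whole diagonal $p=q$, where no weight may be lost.

Let $\mathcal P$ be the set of nonzero polynomials in the entries of $p$ and $q$ with nonnegative coefficients, and let $\mathcal F$ be the set of ratios of two members of $\mathcal P$. Call $d:\Delta_+\to[0,\infty)$ a *defect* if $1-Rd\in\mathcal G$ for some $R\in\mathcal P$.

**Lemma 3** (Rules for Defects)**.**

1. *$(p_x-q_x)^2$ is a defect.*
2. *Sums of defects are defects, as are multiples of defects by members of $\mathcal F$.*
3. *If $s\in\mathcal F$ and $s-1$ is a defect, then $s^\lambda-1$ is a defect for every rational $\lambda\ge0$.*
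4. *If $d$ is a defect, then $1/(1+d)\in\mathcal G$.*

Rationality enters in rule 3. A quadratic equation extracts a square root, and the binary expansion of a rational number is eventually periodic, so finitely many square roots can be tied into a loop. The first three rules show that $F_\alpha-1$ is a defect, and the fourth completes the construction.

### 3.2 Irrational Orders

When $\alpha$ is irrational, $p_x^\alpha$ satisfies no algebraic equation over the inputs. We may therefore vary it formally while holding the inputs still, and watch how the inconsistency responds.

Let $U\subset\Delta_+$ be an open ball, and let $\mathbb M$ be the fraction field of the real analytic functions on $U$. Call an $\mathbb R$-linear derivation $\partial:\mathbb M\to\mathbb M$ *vertical* if $\partial\theta_k=0$ for all $k$. Such derivations kill every function that is algebraic over $\mathbb R(\theta)$, but they need not obey the chain rule for logarithms. For positive analytic $y$, we record the discrepancy as

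$$\xi_\partial(y):=\frac{\partial y}{y}-\partial(\log y).$$

This quantity vanishes on constants and turns products into sums. Call $y_1,\dots,y_r$ *independent* if no product of integer powers of them, with exponents not all zero, is constant. The following lemma is contained in the proof of Theorem 3 of Ax (1971). We reproduce the argument for completeness.

**Lemma 4** (Ax)**.** *If $y_1,\dots,y_r$ are positive, analytic and independent, then $(\xi_\partial(y_1),\dots,\xi_\partial(y_r))$ takes every value in $\mathbb M^r$ as $\partial$ ranges over vertical derivations.*

Combining this freedom with the optimality conditions of a PDG gives a test that does not mention the PDG at all.

**Proposition 5** (A Test for Inconsistencies)**.** *Suppose a semialgebraic template has finite inconsistency $L$ on a nonempty open set. That set contains a ball $U$ on which $L$ is analytic and the following holds. If $c_j\in\mathbb M$ and positive analytic $y_j$ are finitely many functions with*

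$$\partial L=\sum_j c_j\,\xi_\partial(y_j)\quad\text{for all vertical }\partial,$$

*then every vertical $\partial$ satisfies*

$$\sum_j c_j\frac{\partial y_j}{y_j}=0\qquad\text{and}\qquad\sum_j\partial c_j\,\frac{\partial y_j}{y_j}\le0. \tag{2}$$

*The inequality holds pointwise, wherever its terms are defined.*

The second sum in (2) is minus a Fisher information, accumulated over all the edges of the PDG. For $L=D_\alpha$ it evaluates to

$$\frac1{\alpha-1}\sum_x\frac{(\partial w_x)^2}{w_x},\qquad\text{where } w_x=\frac{p_x^\alpha q_x^{1-\alpha}}{F_\alpha}.$$

Below order one this has the right sign. Above order one it has the wrong sign unless it vanishes, which forces $\alpha$ to be rational.

It follows that the graphs in Theorem 1(a) cannot all be small. The *shape* of a template consists of its variables with their value sets, its edges, and the positions of the rows $p$ and $q$.

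**Corollary 5.1.** *For each shape, there are only finitely many $\alpha>1$ such that some template of that shape has inconsistency $D_\alpha$ on a nonempty open set.*

By contrast, a single shape with two edges serves all orders in $(0,1)$.

## 4 ALGEBRAIC LOSSES

Templates handle square roots easily when they sit inside a logarithm: the Bhattacharyya distance $-\log\sum_x\sqrt{p_xq_x}$ needs only two edges. Can the logarithm be removed?

**Proposition 6.** *If the inconsistency of a template is finite and semialgebraic on a nonempty open set, then it is a rational function on some ball in that set. Conversely, a ratio of polynomials that is nonnegative on $\Delta_\delta$, and whose denominator does not vanish there, is the inconsistency of a template throughout $\Delta_\delta$.*

The converse uses infinite confidences. Together with Proposition 5, this classifies a second standard family.

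**Corollary 6.1** ($\alpha$-Divergences)**.** *Let $\alpha\in\mathbb R\setminus\{0,1\}$. The divergence $(F_\alpha-1)/(\alpha(\alpha-1))$ is the inconsistency of a template on some nonempty open set if and only if $\alpha$ is an integer. In particular, no template has inconsistency $1-\sum_x\sqrt{p_xq_x}$, the squared Hellinger distance, on any nonempty open set.*

## 5 THE COST OF RARE OUTCOMES

The template in Theorem 1(a) depends on $\delta$, and its confidences grow as $\delta$ shrinks. Both features are unavoidable, even for approximations.

**Proposition 7.** *For every $\alpha>1$ there is $c>0$ such that the following holds for all sufficiently small $\delta$. If the inconsistency of a template is within $c$ of $D_\alpha$ throughout $\Delta_\delta$, then the edges that have $q$ as a row carry total confidence at least $c/\delta$.*

So for rational $\alpha>1$, the least total confidence needed is $\delta^{-\Theta(1)}$. One might hope that infinite confidence would then cover all of $\Delta_+$. It does not.

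**Proposition 8.** *Let $\alpha>1$. There is no template, with inconsistency $L$, and no constants $c,C>0$, such that $cD_\alpha-C\le L\le CD_\alpha+C$ throughout $\Delta_+$.*

## 6 FINAL REMARKS

The correspondence between Rényi divergences and inconsistency does extend beyond order one. For finite models it extends to the rational orders and no others, and only away from the boundary of the simplex.

Our results concern finite orders, nonnegative confidences, and the ordinary inconsistency. Negative confidences or structural terms can reverse the sign on which Proposition 5 depends, and we make no claim about them. We also leave open the exact exponent of $\delta$ in the required confidence, and the rate at which the graph must grow with the denominator of $\alpha$.

## A PROOFS

We use the following standard results.

- **O-minimality.** In the real exponential field $\mathbb R_{\exp}$, every definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie 1996). Every definable family of nonempty sets has a definable selection (van den Dries 1998). Every definable function on a nonempty open set is analytic on some ball (van den Dries and Miller 1994).
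- **Semialgebraic functions.** The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. A semialgebraic function of $\delta>0$ is $O(\delta^{-C})$ as $\delta\to0$, for some $C$.
- **Pólya's theorem.** If a polynomial in $r$ is positive on $(0,\infty)$, then its product with some power of $1+r$ has nonnegative coefficients (Pólya 1928).

### A.1 The Construction

**Proof of Lemma 2.** Let $(g_j)$ be a subcritical solution, and let $g_o$ be the coordinate in question. Write $W_j(y)=\sqrt{P_j(y)P'_j(y)}$.

*Step 1: a variational formula.* This step is an instance of geometric programming duality (Duffin, Peterson, and Zener 1967). For a nonnegative vector $m=(m_{jy})$, put $m_j=\sum_y m_{jy}$ and

$$\mathcal C(m)=\sum_{j,y}m_{jy}\log\frac{m_{jy}}{m_jW_j(y)}.$$

The function $\mathcal C$ is convex and positively homogeneous. Call $m$ a *flow* if

$$m_i=\mathbf 1[i=o]+\sum_{j,y}m_{jy}k_{jy}(i)\quad\text{for all }i\in J.$$

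By (1), $\pi_j(y):=W_j(y)\prod_ig_i^{k_{jy}(i)}/g_j$ is a distribution on the outcomes of $j$. Substituting it for $W_j$ and using the flow equations gives

$$\mathcal C(m)=-\log g_o+\sum_j m_j\,D\big(m_{j\cdot}/m_j\,\big\|\,\pi_j\big)\ \ge\ -\log g_o$$

for every flow $m$.

The matrix $\Lambda_{ji}=\sum_y\pi_j(y)k_{jy}(i)=(g_i/g_j)\,\partial\Phi_j/\partial g_i$ is nonnegative and similar to the Jacobian. So $(I-\Lambda)^{-1}$ exists and is nonnegative. Taking $m_j=(I-\Lambda)^{-1}_{oj}$ and $m_{jy}=m_j\pi_j(y)$ gives a flow of cost exactly $-\log g_o$. Its total mass is a continuous semialgebraic function on $\Delta_+$, so on $\Delta_\delta$ it is at most an integer $M=O(\delta^{-C})$.

Now add an idle type, with one outcome of weight $1$, no offspring, and no flow equation. Let $Q$ be the polytope of flows of total mass $M$, including the idle mass. Then $\min_Q\mathcal C=-\log g_o$ on $\Delta_\delta$. The polytope $Q$ is rational and does not depend on $(p,q)$. Choose a positive integer $K$ such that $KQ$ has integer vertices.

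*Step 2: the template.* We may assume that every experiment draws $h$ samples from $p$ and $h$ from $q$. The template has $KM$ *slots*. Each slot has a type variable $Z$, an outcome variable $Y$, and sample variables $S_1,\dots,S_{2h}$, with these edges:

- For each $i$, an edge $(Z,S_1,\dots,S_{i-1})\to S_i$, whose rows are all $p$ if $i\le h$ and all $q$ otherwise.
- An edge $(Z,S_1,\dots,S_{2h})\to Y$, carrying the channel of $P_Z$.

The slot also has a second set of sample variables with the corresponding edges, which end in the same $Y$ through the channel of $P'_Z$. All of these edges have confidence $1/(2K)$.

Finally, one deterministic edge computes a bit saying whether the vector that counts the pairs $(Z,Y)$ over all slots lies in $KQ$. One more edge asserts that this bit is true. These two edges have confidence $1$. Because their tables are deterministic, any violation has infinite cost. The confidences sum to $(2h+1)M+2$.

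*Step 3: its inconsistency.* Let $\mu_\ell$ be the marginal of $\mu$ on $(Z,Y)$ in slot $\ell$. By the chain rule and data processing, the divergences of the first set of edges in this slot add up to at least $\mathbb E_Z D(\mu_\ell(Y|Z)\|P_Z)$. Equality holds when the samples follow their posterior given $(Z,Y)$. The same is true of the second set. All these equalities can hold at once, by making the sets of samples conditionally independent given the types and outcomes.

So the inconsistency is the minimum of $\frac1K\sum_\ell\mathcal C(\mu_\ell)$ over laws of the types and outcomes whose count vector lies in $KQ$ almost surely. By convexity and homogeneity, this sum is at least $\mathcal C(\frac1K\sum_\ell\mu_\ell)$, and $\frac1K\sum_\ell\mu_\ell\in Q$.

Conversely, write any $m\in Q$ as a mixture of vertices. Draw a vertex $m'$ from the mixture, and fill the slots with the counts $Km'$ in uniformly random order. Then every $\mu_\ell$ equals $m/M$, and the sum equals $\mathcal C(m)$. Hence the inconsistency is $\min_Q\mathcal C$. □

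**Proof of Lemma 3.** We start with two observations.

First, suppose $R_1,\dots,R_l\in\mathcal P\cup\{0\}$ have coefficients that sum to at most $1$ in total. Then $(R_1,\dots,R_l,1-\sum_i R_i)$ is an experiment: select a monomial with probability equal to its coefficient, and check whether the samples spell it out. Mixtures of experiments with fixed weights are also experiments. Below, $\varepsilon>0$ is a constant small enough for these remarks to apply.

Second, adding new types on top of existing systems makes the Jacobian block triangular. So we need only check subcriticality in the new block. Except in rule 1, the new types have $P'_j=P_j$.

*Rule 1.* Put $a=p_x$ and $b=q_x$. Use one type with no offspring, and the experiments

$$P=\Big(\tfrac{a^2}2,\ \tfrac{b^2}2,\ 1-\tfrac{a^2+b^2}2\Big),\qquad P'=\Big(\tfrac{b^2}2,\ \tfrac{a^2}2,\ 1-\tfrac{a^2+b^2}2\Big).$$

Then $g=1-\frac12(a-b)^2$.

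*Rule 2.* Let $h_i=1-R_id_i\in\mathcal G$ for $i=1,2$, and let $A,B\in\mathcal P$. The following equations each define a new type:

$$1-\varepsilon R_1R_2(d_1+d_2)=\varepsilon R_2h_1+\varepsilon R_1h_2+(1-\varepsilon R_1-\varepsilon R_2),$$

$$1-\varepsilon R_1B\cdot\tfrac ABd_1=\varepsilon Ah_1+(1-\varepsilon A).$$

*Rule 3.* Since $s^{\lambda+1}-1=s(s^\lambda-1)+(s-1)$, it suffices to treat $\lambda=j/n$ with $0\le j<n$. Write $s=A/B$ with $A,B\in\mathcal P$, and let $h=1-R(s-1)\in\mathcal G$.

For each $j$, write $2j=b_jn+j'$ with $b_j\in\{0,1\}$ and $0\le j'<n$. The functions $v_j=s^{j/n}$ satisfy $v_j^2=s^{b_j}v_{j'}$. Define

$$\eta=\varepsilon BR,\qquad E_j=\eta s^{b_j},\qquad E'_j=b_j\varepsilon^2B^2R,\qquad d_j=\eta(v_j-1).$$

The first three lie in $\mathcal P\cup\{0\}$. We have $\eta+d_j=\eta v_j$ and $\eta^2(s^{b_j}-1)=E'_j(1-h)$. Multiplying $v_j^2=s^{b_j}v_{j'}$ by $\eta^2$ therefore gives

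$$d_j^2+2\eta d_j=E_jd_{j'}+E'_j(1-h).$$

In terms of $g_j=1-d_j$, this reads

$$g_j=\tfrac14g_j^2+\tfrac12\big[(1-\eta)g_j+\eta\big]+\tfrac14\big[E_jg_{j'}+E'_jh+(1-E_j-E'_j)\big].$$

These are equations of the form (1), each using a mixture of three experiments. The $g_j$ are positive, because $d_j\le\eta(s-1)=\varepsilon B(1-h)<1$.

The new block of the Jacobian is nonnegative. It sends the positive vector $v$ to the vector with entries

$$\big(1-\tfrac12\eta v_j\big)v_j+\tfrac14E_jv_{j'}=v_j-\tfrac14\eta v_j^2<v_j,$$

so its spectral radius is less than one. Thus $1-\eta(s^{j/n}-1)\in\mathcal G$.

*Rule 4.* Let $h=1-Rd\in\mathcal G$. Replacing $h$ by $\varepsilon h+(1-\varepsilon)$, we may assume that the coefficients of $R$ sum to at most $1$. Then $g=1/(1+d)$ solves

$$g=\tfrac12hg+\tfrac12\big[R+(1-R)g\big].$$

The derivative of the right side in $g$ is $\frac12(h+1-R)$, which lies in $[0,1)$. □

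**Proof of Theorem 1(a).** Write $\alpha=1+k/n$ with integers $k\ge1$ and $n\ge2$. For each $x$, define

$$r_x=\frac{p_x}{q_x},\qquad z_x=1-\frac1{r_x},\qquad V_x=\Big(1-\frac{z_x}n\Big)^{-k},\qquad s_x=\frac{(1-z_x/n)^n}{1-z_x}.$$

Both $V_x$ and $s_x$ lie in $\mathcal F$, since $1-z_x=1/r_x$ and $1-z_x/n=((n-1)r_x+1)/(nr_x)$. We have $r_x^{\alpha-1}=V_xs_x^{k/n}$ and $\sum_xp_xz_x=0$, so

$$F_\alpha-1=\sum_xp_x\Big[V_x\big(s_x^{k/n}-1\big)+\Big(V_x-1-\frac{kz_x}n\Big)\Big]. \tag{3}$$

Consider $s_x-1$ and $V_x-1-kz_x/n$ as rational functions of $r_x\in(0,\infty)$. By Bernoulli's inequality, they are positive when $r_x\ne1$. At $r_x=1$ each has a zero of order exactly two, with leading terms $\frac{n-1}{2n}z_x^2$ and $\frac{k(k+1)}{2n^2}z_x^2$ respectively.

Each is therefore $(r_x-1)^2=(p_x-q_x)^2/q_x^2$ times a rational function of $r_x$ that is finite and positive on $(0,\infty)$. By Pólya's theorem, that factor lies in $\mathcal F$. So both are defects, by rules 1 and 2.

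Rules 2 and 3 now show that (3) is a defect, and rule 4 gives $1/F_\alpha\in\mathcal G$. Apply Lemma 2, and divide all confidences by $\alpha-1$. □

### A.2 The Obstruction

**Proof of Lemma 4.** The partial derivatives $\partial_k=\partial/\partial\theta_k$ satisfy $\xi_{\partial_k}=0$. Subtracting $\sum_k(\partial\theta_k)\partial_k$ from any derivation $\partial$ makes it vertical without changing $\xi_\partial$. So it suffices to show that the $\mathbb M$-linear map $\partial\mapsto(\xi_\partial(y_i))_i$, defined on all $\mathbb R$-linear derivations, is onto.

Suppose it is not. Then there is a nonzero $c\in\mathbb M^r$ with $\sum_ic_i\xi_\partial(y_i)=0$ for all $\partial$. Choose $c$ with minimal support and with one entry equal to $1$. Direct calculation gives $\partial_k(\xi_\partial(y))=\xi_{[\partial_k,\partial]}(y)$. Applying $\partial_k$ to the relation therefore yields $\sum_i(\partial_kc_i)\xi_\partial(y_i)=0$ for all $\partial$. By minimality, every $\partial_kc_i$ is zero, so the $c_i$ are real constants.

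Write $c_i=\sum_jn_{ij}c'_j$, where the $n_{ij}$ are integers and the $c'_j$ are reals linearly independent over $\mathbb Q$. Put $u_j=\prod_iy_i^{n_{ij}}$ and $v=\sum_ic_i\log y_i$. Then

$$\sum_jc'_j\,\frac{\partial u_j}{u_j}=\partial v\quad\text{for all }\partial.$$

By independence, some $u_j$, say $u_1$, is nonconstant, and hence transcendental over $\mathbb R$. Extend $u_1$ to a transcendence basis of the field generated over $\mathbb R$ by $v$ and the $u_j$. This makes that field the function field of a curve over the field generated by the other basis elements.

In characteristic zero, the derivation $d/du_1$ extends to $\mathbb M$. So $\sum_jc'_j\,du_j/u_j=dv$ as differentials on the curve. Taking residues at a zero of $u_1$, over an algebraic closure of the base field, gives $\sum_jc'_j\operatorname{ord}(u_j)=0$ with $\operatorname{ord}(u_1)>0$. This contradicts the choice of the $c'_j$. □

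**Proof of Proposition 5.**

*Step 1: an analytic optimum.* Discard the edges of confidence zero. The function $\mathit{Inc}$ is definable in $\mathbb R_{\exp}$ and lower semicontinuous in $\mu$, so there is a definable choice of minimizer $\mu(\theta)$. Choose a ball $U$ on which every coordinate of $\mu$ and every table entry is analytic, and is either identically zero or everywhere positive. The table entries are algebraic over $\mathbb R(\theta)$, so vertical derivations kill them.

Let $\Omega$ be the support of $\mu$. On $\mathbb R^\Omega$, normalization and the edges of infinite confidence impose a linear system $A\mu=\mathbf e$. Here $\mathbf e$ is a constant vector, and the entries of $A$ are affine functions of the table entries.

Let $i$ range over the table entries that belong to edges of finite confidence and have positive mass under $\mu$. Write $P_i$ for the entry, $\pi_i$ for the corresponding conditional probability under $\mu$, and $a_i$ for the confidence times the mass. All three are positive and analytic.

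Within one row, the $\pi_i$ sum to $1$ and the ratio $a_i/\pi_i$ does not depend on $i$. Every derivation therefore satisfies

$$\sum_ia_i\frac{\partial\pi_i}{\pi_i}=0,\qquad\sum_i\partial a_i\,\frac{\partial\pi_i}{\pi_i}=\sum_ia_i\Big(\frac{\partial\pi_i}{\pi_i}\Big)^2. \tag{4}$$

*Step 2: optimality.* For $\omega\in\Omega$, let $G_\omega$ be the sum, over edges of finite confidence $\beta_e$, of $\beta_e\log(\pi_i/P_i)$, where $i$ is the entry that $\omega$ selects in that edge. Then

$$L=\langle G,\mu\rangle=\sum_ia_i\log(\pi_i/P_i).$$

If $v\in\mathbb R^\Omega$ and $A(\theta)v=0$, then $\mu+tv$ is feasible for small $|t|$, and the derivative of $\mathit{Inc}$ along it is $\langle G,v\rangle$. This derivative must vanish. Thus $G(\theta)$ lies in the row space of $A(\theta)$ for every $\theta\in U$. Comparing minors shows that $G$ lies in the row space of $A$ over $\mathbb M$, so

$$\langle G,v\rangle=0\quad\text{for all }v\in\mathbb M^\Omega\text{ with }Av=0. \tag{5}$$

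If $\partial$ is vertical, then $A\,\partial\mu=0$. Using (5), then (4) and $\partial P_i=0$, we get

$$\partial L=\langle\partial G,\mu\rangle=\sum_ia_i\,\partial\log(\pi_i/P_i)=-\sum_ia_i\,\xi_\partial(\pi_i/P_i). \tag{6}$$

*Step 3: comparing coefficients.* Choose a maximal independent subset $z_1,\dots,z_r$ of the functions $y_j$ and $\pi_i/P_i$. Up to constant factors,

$$y_j=\prod_kz_k^{m_{jk}},\qquad\pi_i/P_i=\prod_kz_k^{n_{ik}},$$

with rational exponents. Equate (6) with the assumed formula for $\partial L$. By Lemma 4 the values $\xi_\partial(z_k)$ are arbitrary, so

$$\sum_jc_jm_{jk}=-\sum_ia_in_{ik}\quad\text{for each }k.$$

Fix a vertical $\partial$. Multiply this identity by $\partial z_k/z_k$ and sum over $k$. By (4), we obtain the first part of (2). If we apply $\partial$ to the identity before multiplying and summing, we obtain instead

$$\sum_j\partial c_j\,\frac{\partial y_j}{y_j}=-\sum_ia_i\Big(\frac{\partial\pi_i}{\pi_i}\Big)^2\le0. \tag{7}$$

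□

**Proof of Theorem 1(b).** Suppose that $L=c\log F_\alpha+c'$ on an open set, with $c>0$, and pass to the ball given by Proposition 5. Let $w_x=p_x^\alpha q_x^{1-\alpha}/F_\alpha$. For every $x$,

$$\log F_\alpha=\alpha\log p_x+(1-\alpha)\log q_x-\log w_x.$$

Apply a vertical $\partial$, and average over $x$ with weights $w_x$. Since $\partial p_x=\partial q_x=0$ and $\sum_x\partial w_x=0$, this gives

$$\partial L=c\sum_xw_x\big[\xi_\partial(w_x)-\alpha\,\xi_\partial(p_x)-(1-\alpha)\,\xi_\partial(q_x)\big].$$

The inequality in (2) becomes $c\sum_x(\partial w_x)^2/w_x\le0$. Hence $\partial w_x=0$ for all $x$ and all vertical $\partial$.

Let $\rho=p_1q_2/(p_2q_1)$. Since $\rho^\alpha=w_1q_2/(w_2q_1)$, every vertical $\partial$ kills both $\rho$ and $\rho^\alpha$. Consequently

$$\xi_\partial(\rho^\alpha)=-\alpha\,\partial\log\rho=\alpha\,\xi_\partial(\rho).$$

But $\rho$ is nonconstant and $\alpha$ is irrational, so $\rho$ and $\rho^\alpha$ are independent. Lemma 4 supplies a vertical $\partial$ with $\xi_\partial(\rho)=0$ and $\xi_\partial(\rho^\alpha)=1$, a contradiction. □

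**Proof of Corollary 5.1.** Fix a shape. Consider the set of $\alpha>1$ for which there exist confidences, fixed rows, and a ball on which the inconsistency equals $D_\alpha$. This set is definable in $\mathbb R_{\exp}$, so it is a finite union of points and intervals. By Theorem 1(b) it contains only rationals, so it is finite. □

### A.3 Algebraic Losses

**Proof of Proposition 6.** We keep the notation from the proof of Proposition 5. Since $L$ is semialgebraic, $\partial L=0$ for every vertical $\partial$. So (7) applies with an empty family $(c_j,y_j)$, and gives $\partial\pi_i=0$. Hence $\partial z_k=0$ and $\partial\log z_k=-\xi_\partial(z_k)$.

Write $G=\kappa+\sum_k\nu_k\log z_k$, with constant vectors $\kappa,\nu_k\in\mathbb R^\Omega$. By (6), $\langle\partial G,\mu\rangle=0$ for all vertical $\partial$. Lemma 4 then gives $\langle\nu_k,\mu\rangle=0$ for all $k$, and so $L=\langle\kappa,\mu\rangle$.

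Now take $v\in\mathbb R(\theta)^\Omega$ with $Av=0$. Applying vertical derivations to (5) gives $\langle\nu_k,v\rangle=0$ in the same way, and hence $\langle\kappa,v\rangle=0$. For a template, the entries of $A$ lie in $\mathbb R(\theta)$. So $\kappa=A^{\mathsf T}\lambda$ for some vector $\lambda$ over $\mathbb R(\theta)$, and $L=\langle\lambda,\mathbf e\rangle$ is rational.

For the converse, let $f=f_1/f_2$ be the given ratio, and choose $M>\max_{\Delta_\delta}f$. Introduce a bit $Z$ and a tuple $S$ of samples. Use edges of infinite confidence to make the samples independent draws from $p$ and $q$, independent of $Z$. With enough samples, any real polynomial in the entries of $p$ and $q$ is the expectation of a fixed function of $S$. So there is a fixed function $\psi(Z,S)$ with expectation $M\mu(Z{=}1)f_2-f_1$.

Add a bit $Y$ and two more edges of infinite confidence. One says $\Pr(Y{=}1\,|\,Z,S)=\frac12+\varepsilon\psi$, for a small constant $\varepsilon>0$, and the other says that $Y$ is fair. These constraints can be satisfied, and they force $\mu(Z{=}1)=f/M$.

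Finally, we use the cost device of Richardson (2022, §9). Add a bit $T$, an edge asserting $T=1$, and an edge of confidence $1$ with $\Pr(T{=}1|Z)=e^{-MZ}$. The inconsistency is $M\mu(Z{=}1)=f$. □

**Proof of Corollary 6.1.** For integer $\alpha$, the divergence is a nonnegative rational function whose denominator does not vanish on $\Delta_+$, so Proposition 6 applies.

Otherwise, restrict $F_\alpha$ to a generic line on which $p_1=t$, the sum $p_1+p_2$ is constant, and all other entries are fixed. Near $t=0$, it equals $q_1^{1-\alpha}t^\alpha$ plus a function analytic at $0$. So it is not rational if $\alpha\notin\mathbb Z$. It is not algebraic if $\alpha\notin\mathbb Q$, since algebraic functions have Puiseux expansions. By analytic continuation, the same conclusions hold for $F_\alpha$ on every ball. Proposition 6 now rules out rational non-integer $\alpha$.

For irrational $\alpha$, put $u_x=p_x^\alpha q_x^{1-\alpha}$. Every vertical $\partial$ satisfies

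$$\partial F_\alpha=\sum_xu_x\big[\xi_\partial(u_x)-\alpha\,\xi_\partial(p_x)-(1-\alpha)\,\xi_\partial(q_x)\big].$$

If the divergence were an inconsistency, the equality in (2) would give $\partial F_\alpha=\sum_x\partial u_x=0$ for all vertical $\partial$. This is impossible, because an element transcendental over $\mathbb R(\theta)$ is moved by some derivation over $\mathbb R(\theta)$. □

### A.4 Rare Outcomes

Let $[a]$ denote the distribution that gives outcome $1$ probability $a$ and spreads the rest uniformly.

**Proof of Proposition 7.** Let $\beta$ be the total confidence of the edges that have $q$ as a row. We may assume that it is finite. Fix $p=[(2\delta)^{(\alpha-1)/\alpha}]$, and let $L_t$ be the inconsistency at $q=[t\delta]$, for $t=1,2,4$. These three pairs lie in $\Delta_\delta$ when $\delta$ is small.

Let $\mu$ be optimal at $t=2$. As a function of $q$, $\mathit{Inc}(\mu)$ is a constant plus $\sum_x\sigma_x\log(1/q_x)$, where $\sigma_x\ge0$ and $\sum_x\sigma_x\le\beta$. Use this same $\mu$ at $t=1$ and $t=4$. The terms for outcome $1$ cancel in the second difference, leaving

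$$L_1+L_4-2L_2\le\beta\log\frac{(1-2\delta)^2}{(1-\delta)(1-4\delta)}=\beta\,\big(\delta+O(\delta^2)\big).$$

On the other hand, $F_\alpha\to1+(2/t)^{\alpha-1}$ as $\delta\to0$. So the same second difference of $D_\alpha$ tends to

$$c_0=\frac1{\alpha-1}\log\frac{(1+2^{\alpha-1})(1+2^{1-\alpha})}4>0.$$

Take $c=c_0/8$. Then $L_1+L_4-2L_2\ge c_0/2-o(1)$, which gives $\beta\ge c/\delta$ for small $\delta$. □

**Proof of Proposition 8.** Suppose such a template exists. Take $p=[a]$ and $q=[b]$ with $a,b\in(0,\frac12)$. The distributions $\mu$ of finite incompatibility form a nonempty polytope that depends semialgebraically on $(a,b)$. All entropies are bounded, and all positive table entries other than $a$ and $b$ are bounded away from zero. So on this polytope,

$$\mathit{Inc}(\mu)=\tau(\mu)\log\tfrac1a+\sigma(\mu)\log\tfrac1b+O(1)$$

uniformly, where $\tau$ and $\sigma$ are fixed nonnegative linear functions. Let $m(a,b)$ be the minimum of $\tau+\sigma$ over the polytope. It is bounded and semialgebraic.

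Put $\rho_0=\alpha/(\alpha-1)$, fix $\rho>\rho_0$, and let $a\to0$ with $b=a^\rho$. Then

$$\frac{D_\alpha}{\log(1/a)}\to\rho-\rho_0,\qquad m-o(1)\le\frac{L}{\log(1/a)}\le\rho m+o(1).$$

So every limit point of $m(a,a^\rho)$ lies in the interval $[\,c(\rho-\rho_0)/\rho,\ C(\rho-\rho_0)\,]$.

Since $m$ is semialgebraic, it satisfies an identity $\sum_{i,j}a^ib^jQ_{ij}(m)=0$, where the sum is finite and nonempty and each $Q_{ij}$ is a nonzero polynomial. If $\rho$ is irrational, the exponents $i+\rho j$ are distinct. Dividing by the smallest power of $a$ shows that every limit point of $m(a,a^\rho)$ is a root of one of the $Q_{ij}$.

These roots form a finite set that does not depend on $\rho$. But as $\rho$ decreases to $\rho_0$ through irrational values, the limit points are positive and tend to zero. This is a contradiction. □
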